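# Trading off graded guarantees for window mean payoff in Markov decision processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sure guarantee for window mean payoff bounds the time that a window needs to reach a given mean payoff. We study a scale of weaker guarantees. The *graded guarantee* $(\lambda,h)$ asks that, after every history, a window fails to reach mean payoff $\lambda$ within $n$ steps with probability $O(2^{-hn})$. The case $h=\infty$ is a sure guarantee. For finite Markov decision processes (MDPs) with one payoff function, we determine which graded guarantees a single strategy can meet together, from some vertex and up to arbitrarily small slack. They are exactly those that lie under the Legendre transform of one convex majorant of the risk-sensitive value of a sub-MDP. The bound holds for randomised infinite-memory strategies, and pure finite-memory strategies match it. It yields a formula for the price of a sure guarantee.

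We then maximise, again up to arbitrarily small slack, the expected bounded window mean payoff from a given vertex. The constraints are a sure threshold and graded guarantees that must hold from some point on with a given probability. With payoffs and precision in unary, the approximate version of this problem is NP-complete, and it is in PTIME for any fixed number of guarantees.

## 1 Introduction

**Beyond worst-case synthesis.** A controller should perform well on average and remain acceptable when it is unlucky. The beyond worst-case framework [7, 11] asks for both from one strategy. A recurring finding is that the guarantee is cheap. For classical mean payoff, inside an end component where a strict worst-case threshold can be enforced, enforcing it loses arbitrarily little in expectation.

**Window mean payoff.** Window objectives [8] require the desired average to be reached within a bounded time. Gaba and Guha [13] maximise the expected window mean payoff of an MDP under a sure, almost-sure or probabilistic guarantee. They show that none of the three increases the complexity.

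In the long run these three guarantees have the same strength. A window threshold that can be held with positive probability can be held surely from some vertex [14]. So the probabilities inside an end component play no role, and none of the three can say that long bad windows are possible but very unlikely. This leaves open what a sure guarantee costs in reliability at higher thresholds, and more generally which levels of reliability can be promised together.

**Contributions.** The graded guarantee $(\lambda,h)$ requires that, whatever has happened so far, the next $\lambda$-window stays open for $n$ steps with probability $O(2^{-hn})$. A set of guarantees is *achievable* if each finite part of it can be met by one strategy, from some vertex, up to arbitrarily small slack. For a sub-MDP $U$, let $\Lambda_U(\theta)$ be the least growth rate of $\mathbb E\,2^{-\theta S_n}$ that the player can ensure from all vertices of $U$, where $S_n$ is the total payoff of $n$ steps. For finite MDPs with one payoff function, we prove the following.

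1. *Characterisation* (Theorem 11). A set $\Gamma$ is achievable if and only if, for some $U$, there is a **convex** function $F\ge\Lambda_U$, normalised as in Section 4, such that
$$\sup_{\theta\ge0}\big(-\theta\lambda'-F(\theta)\big)\ge h\qquad\text{for all }(\lambda,h)\in\Gamma\text{ and }\lambda'<\lambda .$$
Pure finite-memory strategies suffice. In general $\Lambda_U$ is not convex and has no least convex majorant, which is why guarantees conflict within a sub-MDP.
2. *The price of a sure guarantee* (Corollary 12). We give a formula for the best exponent at one threshold that is compatible with a sure guarantee at a lower one. A sure guarantee that is free in expectation can force all exponents above its threshold down to zero.
3. *Synthesis* (Theorem 16). We maximise the expected bounded window mean payoff under a sure threshold and graded guarantees that must hold eventually with probability $p$. Up to slack, this contains the three bounded-window problems of [13]. With payoffs and precision in unary, the approximate version is NP-complete, and it is in PTIME for a fixed number of guarantees.

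*Motivating example.* Consider a power plant, as in [13], that sells contracts in tiers. An average of 10 MW must always be restored within a bounded time. A shortfall below 15 MW may last longer, but its probability must halve with each further hour. For 20 MW it must halve with each further day. Theorem 11 says which combinations of such rates the plant can offer.

The main difficulty is to show that convexity is necessary. A guarantee bounds the probability of one kind of event and does not bound any exponential moment of $S_n$. A strategy with unbounded memory could also defend different guarantees at different time scales. We show that it gains nothing by doing so.

**Related work.** Window objectives in MDPs were studied in [4, 6], and their beyond worst-case problems in [13, 14]. Our synthesis algorithm follows the scheme of [13]: restrict to the sure winning region, evaluate end components, and solve a linear program. The new part is the evaluation of the end components. Several probability constraints on classical mean payoff were treated in [9, 19]; these concern whole runs and not rates of decay. Probability constraints imposed after every history appear in global window PCTL [3]. There the horizon is fixed, and synthesis of randomised strategies is undecidable for the logic with linear inequalities.

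The function $\Lambda_U$ is the risk-sensitive criterion of Howard and Matheson [16]. For a single threshold, its Legendre duality with the least probability of a low average is a known principle, proved for market models in [15, 18]. Several risk-sensitive constraints on discounted costs are approximated in [17]. We know of no earlier characterisation of the window exponents that one strategy can attain at several thresholds.

We borrow two tools. The controller of Lemma 6 uses Zinkevich's online gradient descent [20] to combine one-dimensional strategies, in the spirit of [2, 10]. Lemma 7 adapts the classical uniform recurrence of minimal dynamical systems [12].

**Organisation.** Section 2 fixes notation and Section 3 states the problems. Section 4 characterises the achievable sets. Section 5 treats synthesis and its complexity, and Section 6 concludes.

## 2 Preliminaries

Logarithms are to base 2. We write $\mathbb E[f;B]$ for $\mathbb E[f\cdot\mathbf 1_B]$.

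**Markov decision processes.** An MDP $\mathcal M$ is a finite directed graph $(V,E)$ without deadlocks, whose vertices are divided into player vertices and probabilistic vertices. Parallel edges are allowed, and the two kinds of vertices need not alternate. Each probabilistic vertex has a rational distribution with full support on its out-edges. Each edge has an integer payoff in $[-W,W]$, where $W\ge1$ is an integer. Let $p_{\min}$ be the least edge probability (1 if there is none), and put $H=\lceil\log(1/p_{\min})\rceil+1$.

A *run* is an infinite path, and $S_n$ is the sum of its first $n$ payoffs. A *sub-MDP* is a nonempty set $U\subseteq V$ that contains some successor of each of its player vertices and all successors of its probabilistic vertices.

**Strategies and processes.** A strategy maps each finite path ending in a player vertex to a distribution on the out-edges of that vertex. It is *pure* if it never randomises. A *process* $\pi$ is the probability measure on runs induced by a strategy and an initial vertex. We write $\pi(u)$ for the probability that the run begins with $u$. An *outcome* is a run all of whose prefixes have positive probability.

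If $\pi(u)>0$, the *residual* $\pi_u$ is the law of the run from the last vertex of $u$ onwards, conditioned on $u$. It is again a process. Processes form a compact metrisable space under convergence of all the numbers $\pi(u)$. The map $\pi\mapsto\pi_u$ is continuous on the open set $\{\pi:\pi(u)>0\}$.

**Maximal end components.** A maximal end component (MEC) is a maximal strongly connected sub-MDP. Distinct MECs are disjoint, and they are computable in polynomial time. Within a MEC, the player can reach any vertex almost surely.

**Lemma 1** ([1, 5, 9]). *Under every strategy, almost every run eventually stays in one MEC; we say that it ends there. For a fixed initial vertex, the vectors $(\Pr[\text{the run ends in }M])_M$ obtained from all strategies form a polytope $\mathcal D$. It is the projection of a system of linear flow constraints computable in polynomial time.*

**Window mean payoff.** The event that the first $\lambda$-window is still open after $n$ steps is
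$$O_n(\lambda)=\{S_j<\lambda j\text{ for all }1\le j\le n\}.$$
The *bounded window mean-payoff value* $\varphi(\rho)$ of a run $\rho$ is the supremum of those $\lambda$ for which, for some $\ell$, the suffix of $\rho$ from position $i$ lies outside $O_\ell(\lambda)$ for all large $i$. It is prefix-independent.

**Lemma 2** ([4, 21]). *The player can ensure $\varphi\ge\alpha$ on all outcomes from $v$ if and only if $\alpha\le\mathrm{val}(v)$. Here $\mathrm{val}$ is the value of the mean-payoff game in which the probabilistic vertices are adversarial. A pure memoryless strategy suffices, and $\mathrm{val}$ is computable in time polynomial in $|\mathcal M|$ and $W$.*

**Risk-sensitive values.** For a sub-MDP $U$, a vertex $v\in U$ and $\theta\ge0$, let $Z^U_n(\theta,v)$ be the minimum of $\mathbb E_\pi2^{-\theta S_n}$ over the processes from $v$ that stay in $U$. Backward induction computes it, together with a pure optimal strategy that depends only on the vertex and the number of remaining steps. The sequence $Z_n^U(\theta)=\max_{v\in U}Z_n^U(\theta,v)$ is submultiplicative, so we may define
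$$\Lambda_U(\theta)=\lim_n\tfrac1n\log Z^U_n(\theta).$$
For a pure memoryless strategy $\tau$ in $U$, let $A_\tau(\theta)$ be its transition matrix with each edge of payoff $w$ weighted by $2^{-\theta w}$. Let $r(\cdot)$ denote the spectral radius. The next facts are standard in kind (cf. [16]). We prove them because we do not assume irreducibility.

**Lemma 3.**

1. *$\Lambda_U$ is $W$-Lipschitz, $\Lambda_U(0)=0$, and $\Lambda_U(s\theta)\le s\Lambda_U(\theta)$ for $s\in[0,1]$.*
2. *$\Lambda_U(\theta)=\min_\tau\log r(A_\tau(\theta))$.*
3. *$\frac1n\log Z^U_n(\theta)\le\Lambda_U(\theta)+O\big(|U|(\log(2n|U|)+\theta W)/n\big)$.*

*Proof.* (1) Each function $\frac1n\log\mathbb E_\pi2^{-\theta S_n}$ has these properties, the last by Jensen's inequality. Minima, maxima and limits preserve them.

(2) We have $Z^U_n(\theta)\le\|A_\tau(\theta)^n\|_\infty$, which gives "$\le$". Conversely, let $a>\Lambda_U(\theta)$. Put $\xi(v)=\inf_\pi\sum_{n\ge0}2^{-an}\mathbb E_\pi2^{-\theta S_n}$, over the processes from $v$ that stay in $U$. Repeating an optimal $b$-step strategy for a large $b$ shows that $\xi$ is finite, and clearly $\xi\ge1$. Conditioning on the first edge gives $\xi(v)\ge2^{-a}\min_\tau(A_\tau\xi)(v)$. One $\tau$ minimises all rows. Hence $A_\tau\xi\le2^a\xi$, and $r(A_\tau)\le2^a$.

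(3) Let $A$ attain the minimum in (2), and put $k=|U|$ and $r=r(A)$. The row sums of $A$ lie in $[2^{-\theta W},2^{\theta W}]$. So in a Schur form $D+N$ of $A$, the strictly triangular part satisfies $\|N\|_2\le k2^{2\theta W}r$. In the expansion of $(D+N)^n$, products with at least $k$ factors $N$ vanish. Thus $\|A^n\|_2\le k(nk2^{2\theta W})^kr^n$. ∎

## 3 Problem definition

A *graded guarantee* is a pair $(\lambda,h)$ with $\lambda\in\mathbb R$ and $h\in(0,\infty]$. For finite $h$, a process $\pi$ *meets* it if there is a constant $C$ such that
$$\pi_u(O_n(\lambda))\le C\,2^{-hn}\qquad\text{for all $n$ and all $u$ with }\pi(u)>0 .$$
It meets $(\lambda,\infty)$ if there is an $\ell$ with $\pi_u(O_\ell(\lambda))=0$ for all such $u$. In that case every outcome has $\varphi\ge\lambda$.

Under a pure strategy, each possible path of length $n$ has probability at least $p_{\min}^n$. Therefore:

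> (∗) A pure strategy that meets $(\lambda,h)$ for some $h>\log(1/p_{\min})$ meets $(\lambda,\infty)$.

As in the beyond worst-case problem of [13], we allow arbitrarily small slack. Let $\Gamma$ be any set of guarantees. A *relaxation* of $\Gamma$ is a finite set of guarantees $(\lambda',h')$, each obtained from some $(\lambda,h)\in\Gamma$ by taking $\lambda'<\lambda$ and, if $h$ is finite, $h'<h$. We study two problems.

- **Achievability.** The set $\Gamma$ is *achievable* if each of its relaxations is met by some process. It is *achievable in a MEC $M$* if this holds in the MDP restricted to $M$.
- **Synthesis with graded guarantees.** A process $\pi$ *establishes* $\Gamma'$ on a run if the run has a prefix $u$ such that $\pi_u$ meets $\Gamma'$. Fix a vertex $v_{\mathrm{init}}$. An instance $(\alpha,\Gamma,p,\beta)$ is *positive* if, for every relaxation $\Gamma'$ of $\Gamma$ and every $\varepsilon>0$, some strategy from $v_{\mathrm{init}}$
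  1. ensures $\varphi\ge\alpha-\varepsilon$ on every outcome,
  2. establishes $\Gamma'$ with probability at least $p-\varepsilon$, and
  3. has $\mathbb E\varphi\ge\beta-\varepsilon$.

Up to the slack, $\Gamma=\emptyset$ gives the beyond worst-case problem of [13] for $\varphi$. Taking $\alpha=-W$ and $\Gamma=\{(\lambda,\infty)\}$ gives its probabilistic and almost-sure problems.

## 4 Achievable sets of guarantees

**Example 4.** A plant has one player vertex, with edges of payoff 0 to two probabilistic vertices, *hydro* and *wind*. Hydro returns with payoff 0. Wind returns with payoff $+2$ with probability $4/5$, and with payoff $-2$ otherwise. Hydro gives mean payoff 0 surely, and wind gives $3/5$ in expectation. For classical mean payoff, one strategy comes arbitrarily close to both [7]. Here
$$\Lambda_V(\theta)=\min\Big\{0,\ \tfrac12\log\big(\tfrac45\,4^{-\theta}+\tfrac15\,4^{\theta}\big)\Big\}.$$
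This function is convex on $[0,1]$, negative on $(0,1)$, and zero on $[1,\infty)$. So it is not convex. Section 4.3 shows that the sure guarantee at 0 excludes every graded guarantee at a positive threshold.

An *envelope* of a sub-MDP $U$ is a convex $W$-Lipschitz function $F:[0,\infty)\to\mathbb R$ with $F(0)=0$ and $F\ge\Lambda_U$. Its Legendre transform
$$I_F(\lambda)=\sup_{\theta\ge0}\big(-\theta\lambda-F(\theta)\big)$$
is nonincreasing in $\lambda$. The envelope *certifies* $\Gamma$ if $I_F(\lambda')\ge h$ for all $(\lambda,h)\in\Gamma$ and $\lambda'<\lambda$.

For a finite nonempty set $A\subset[0,\infty)\times\mathbb R$, put
$$F_A(\theta)=\min\{y+W|\theta-t| : (t,y)\in\operatorname{conv}A\}.$$
This is the largest convex $W$-Lipschitz function whose graph passes on or below all points of $A$. The next lemma lets us restrict $\theta$ to a bounded range.

**Lemma 5.** *Let $F$ be an envelope with $F(\theta)\le-\theta\lambda-h$, where $0\le h<\infty$. Let $\varepsilon>0$ and $T\ge h/\varepsilon$. Then $t=\min(\theta,T)$ satisfies $F(t)\le-t(\lambda-\varepsilon)-h$.*

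*Proof.* This is clear if $\theta\le T$. Otherwise $F(T)\le(T/\theta)F(\theta)\le-T\lambda\le-T(\lambda-\varepsilon)-h$. ∎

### 4.1 From envelopes to strategies

The strategy keeps a level of risk aversion. It raises the level after a block of steps that misses a quota, and lowers it after a block that exceeds the quota. The quotas are given by the slopes of $F$.

**Lemma 6.** *Let $T,b\ge1$ be integers. Let $F:[0,T]\to\mathbb R$ be convex and $W$-Lipschitz, with $Z_b^U(\theta)\le2^{bF(\theta)}$ on $[0,T]$. There are a constant $C$ and a pure strategy that stays in $U$, with memory polynomial in $T$, $b$ and $W$, whose process $\pi$ from any vertex of $U$ satisfies*
$$\pi_u(S_n<\lambda n)\le C\,2^{(\theta\lambda+F(\theta)+(T+1)/b)\,n}$$
*for all residuals $\pi_u$, all $n$ and $\lambda$, and all $\theta\in[0,T]$.*

*Proof.* Put $\gamma=1/(2b^2W^2)$. Choose subgradients $F'(\theta)\in[-W,W]$, and define the quota $Q(\theta)=\lfloor-bF'(\theta)\rfloor$.

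The strategy plays in blocks of $b$ steps. In block $k$ it has a level $t_k$, with $t_1=0$, and it plays the optimal $b$-step strategy for the parameter $t_k$. Let $X_k$ be the total payoff of the block, and let $e_k=Q(t_k)-X_k$. The next level $t_{k+1}$ is the point of $[0,T]$ nearest to $t_k+\gamma e_k$. All levels are multiples of $\gamma$. The strategy stores only the level, the position in the block and the running sum in the block.

Fix $\theta\in[0,T]$ and write $D_k(t)=-tX_k-bF(t)$. By convexity,
$$D_k(\theta)-D_k(t_k)\le(\theta-t_k)\big(-X_k-bF'(t_k)\big)\le(\theta-t_k)e_k+T .$$
Since $|\theta-t_{k+1}|\le|\theta-t_k-\gamma e_k|$ and $|e_k|\le2bW$,
$$(\theta-t_k)e_k\le\frac{(\theta-t_k)^2-(\theta-t_{k+1})^2}{2\gamma}+1 .$$
Hence, over any $K$ consecutive blocks of any outcome,
$$\sum_kD_k(\theta)\le\sum_kD_k(t_k)+(T+1)K+\frac{T^2}{2\gamma}.$$

By hypothesis, $2^{D_k(t_k)}$ has conditional expectation at most 1 given the history before block $k$. The $n$ steps after $u$ consist of $K\le n/b$ full blocks and fewer than $2b$ other steps. Therefore
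$$\mathbb E_{\pi_u}2^{-\theta S_n}\le C\,2^{(F(\theta)+(T+1)/b)n},$$
with $C$ independent of $u$, $n$ and $\theta$. Markov's inequality finishes the proof. ∎

### 4.2 From strategies to envelopes

Suppose that an arbitrary process meets $(\lambda_1,h_1),\dots,(\lambda_m,h_m)$, where $\lambda_1\le\dots\le\lambda_m$ and all $h_i$ are finite. We construct an envelope from it.

**Minimal systems.** A *system* is a nonempty closed set of processes that contains the residuals of its members. The closure of the set of residuals of any process is a system. By compactness and Zorn's lemma, every system contains a minimal one.

Fix a minimal system $X$ inside the closure of the residuals of the given process. The guarantees pass to limits, so there is a constant $C$ with
$$\psi(O_n(\lambda_i))\le C2^{-h_in}\qquad\text{for all }\psi\in X\text{ and all }i,n.\tag{1}$$
The initial vertices of the members of $X$ form a sub-MDP $U$, and all members of $X$ stay in $U$.

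Since $X$ contains its residuals, the sequence $z_n(\theta)=\min_{\psi\in X}\mathbb E_\psi2^{-\theta S_n}$ is supermultiplicative. Hence
$$L(\theta)=\lim_n\tfrac1n\log z_n(\theta)$$
exists. It is $W$-Lipschitz and $L(0)=0$.

**Lemma 7.** *For every nonempty relatively open $Y\subseteq X$, we have $\frac1n\log\inf_{\psi\in Y}\mathbb E_\psi2^{-\theta S_n}\to L(\theta)$. In particular, $\Lambda_U\le L$.*

*Proof.* By minimality, the residuals of each $\psi\in X$ are dense in $X$. So the open sets $\{\psi\in X:\psi(u)>c,\ \psi_u\in Y\}$, over all prefixes $u$ and all $c>0$, cover $X$. A finite subcover gives $N$ and $c>0$ such that each $\psi\in X$ has a prefix $u$ of length at most $N$ with $\psi(u)>c$ and $\psi_u\in Y$.

Shifting by at most $N$ steps changes a sum of $n$ consecutive payoffs by at most $2NW$. Thus
$$c\,2^{-2\theta NW}\inf_{\psi\in Y}\mathbb E_\psi2^{-\theta S_n}\le z_n(\theta)\le\inf_{\psi\in Y}\mathbb E_\psi2^{-\theta S_n}.$$
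For the last claim, apply this to the set of members of $X$ that start at $v$, for each $v\in U$. ∎

**The critical parameter of a guarantee.** Define
$$\kappa_i(\theta)=-\theta\lambda_i-h_i,\qquad g_i(\theta)=\limsup_n\tfrac1n\log\max_{\psi\in X}\mathbb E_\psi\big[2^{-\theta S_n};O_n(\lambda_i)\big].$$
The function $g_i$ is either identically $-\infty$ or $W$-Lipschitz. The difference $g_i-\kappa_i$ is nondecreasing, because $S_n<\lambda_in$ on $O_n(\lambda_i)$. By (1), it is at most 0 at $\theta=0$. Put
$$\theta_i=\sup\{\theta\ge0:g_i(\theta)\le\kappa_i(\theta)\}\in[0,\infty].$$
If $\theta_i$ is finite, then $g_i(\theta_i)=\kappa_i(\theta_i)$, and $g_i(\theta)>\kappa_i(\theta)$ holds exactly when $\theta>\theta_i$. Moreover, $O_n(\lambda)$ grows with $\lambda$, so
$$g_k\le g_i\qquad\text{for }k\le i.\tag{2}$$

The next lemma is the key step. Past the critical parameter, windows close too rarely to offset the growth of the exponential moment. The runs whose window is still open then carry the full growth rate $L$.

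**Lemma 8.** *Let $t>\theta_i$ and $\kappa_i(t)<a<L(t)$. There are a nonempty relatively open $Y\subseteq X$, a constant $c>0$ and infinitely many $n$ such that*
$$\mathbb E_\psi\big[2^{-tS_n};O_n(\lambda_i)\big]\ge c\,2^{an}\qquad\text{for all }\psi\in Y.$$

*Proof.* Write $\lambda=\lambda_i$, $\kappa=\kappa_i(t)$, $O_n=O_n(\lambda)$ and $f_n(\psi)=\mathbb E_\psi[2^{-tS_n};O_n]$. Choose $b\ge1$ with $z_b(t)\ge2^{ab}$. For $\psi\in X$, conditioning on the first $n$ steps gives
$$\mathbb E_\psi\big[2^{-tS_{n+b}};O_n\big]\ge2^{ab}f_n(\psi).$$

On $O_n\setminus O_{n+b}$ we have $S_j\ge\lambda j$ for some $j\in(n,n+b]$. Hence $S_{n+b}\ge\lambda n-b(|\lambda|+W)$ there. By (1), this event contributes at most $C'2^{\kappa n}$ to the left side, where $C'=C2^{tb(|\lambda|+W)}$. Thus
$$f_{n+b}(\psi)\ge2^{ab}f_n(\psi)-C'2^{\kappa n}.$$
With $K=C'/(2^{ab}-2^{\kappa b})>0$, this reads
$$f_{n+b}(\psi)-K2^{\kappa(n+b)}\ge2^{ab}\big(f_n(\psi)-K2^{\kappa n}\big).\tag{3}$$

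Since $g_i(t)>\kappa$, there is an $n_0$ for which the open set $Y=\{\psi\in X:f_{n_0}(\psi)>2K2^{\kappa n_0}\}$ is nonempty. Iterating (3) gives $f_n(\psi)\ge K2^{\kappa n_0}2^{a(n-n_0)}$ for all $\psi\in Y$ and $n\in n_0+b\mathbb N$. ∎

**Lemma 9.**

1. *If $\theta_i=\infty$, then $L(\theta)\le-\theta\lambda_i$ for all $\theta$.*
2. *If $\theta_i<\infty$, then $L(\theta_i)\le\kappa_i(\theta_i)$.*
3. *If $\theta_i<\theta<\infty$ and $y\ge\max\{L(\theta),\kappa_i(\theta)\}$, then the segment from $(\theta_i,\kappa_i(\theta_i))$ to $(\theta,y)$ lies on or above the graph of $L$.*

*Proof.* (1) Let $j$ be the last index in $\{0,\dots,n\}$ that maximises $S_j-\lambda_ij$. Then $S_j\ge\lambda_ij$, and the suffix from $j$ lies in $O_{n-j}(\lambda_i)$. Summing over the possible values of $k=n-j$ gives, for $\psi\in X$,
$$\mathbb E_\psi2^{\theta(\lambda_in-S_n)}\le\sum_{k=0}^n2^{\theta\lambda_ik}\max_{\psi'\in X}\mathbb E_{\psi'}\big[2^{-\theta S_k};O_k(\lambda_i)\big].$$
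The right side is bounded in $n$, because $g_i(\theta)+\theta\lambda_i\le-h_i<0$.

(2) Suppose that $L(\theta_i)>\kappa_i(\theta_i)$. Then $L(t)>\kappa_i(t)$ for all $t$ slightly above $\theta_i$. For those $t$, Lemma 8 gives $g_i(t)\ge L(t)$. Letting $t\downarrow\theta_i$ yields $\kappa_i(\theta_i)=g_i(\theta_i)\ge L(\theta_i)$, a contradiction.

(3) Let $t=s\theta_i+(1-s)\theta$ with $0<s<1$. We must show that $L(t)\le s\kappa_i(\theta_i)+(1-s)y$. If $L(t)\le\kappa_i(t)$, this holds because $\kappa_i$ is affine and $y\ge\kappa_i(\theta)$.

Otherwise take any $a\in(\kappa_i(t),L(t))$ and apply Lemma 8. By Hölder's inequality, for infinitely many $n$ and all $\psi\in Y$,
$$c\,2^{an}\le\Big(\mathbb E_\psi\big[2^{-\theta_iS_n};O_n(\lambda_i)\big]\Big)^{s}\Big(\mathbb E_\psi2^{-\theta S_n}\Big)^{1-s}.$$
Bound the first factor by its maximum over $X$, and then take the infimum of the second over $Y$. By Lemma 7,
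$$a\le s\,g_i(\theta_i)+(1-s)L(\theta)\le s\kappa_i(\theta_i)+(1-s)y .$$
Now let $a\uparrow L(t)$. ∎

**Lemma 10.** *For every $\varepsilon>0$, some envelope $F$ of $U$ has $I_F(\lambda_i-\varepsilon)\ge h_i$ for all $i$.*

*Proof.* Choose $T$ larger than all finite $\theta_i$ and all $h_i/\varepsilon$. Let $\lambda_0$ be the maximum of $-W$ and of those $\lambda_i$ with $\theta_i=\infty$. Start with $A=\{P_0\}$, where $P_0=(T,-T\lambda_0)$. Go through the indices $i$ with $\theta_i<\infty$ in increasing order. Add the point $P_i=(\theta_i,\kappa_i(\theta_i))$ to $A$ if all points already in $A$ lie strictly above the line $\kappa_i$. By Lemma 9(1) and 9(2), all points of $A$ lie on or above the graph of $L$.

When $P_i$ is added, every earlier point lies strictly to its right. For $P_0$ this is the choice of $T$. For another earlier point $P_k$, inequality (2) gives
$$g_i(\theta_k)\ge g_k(\theta_k)=\kappa_k(\theta_k)>\kappa_i(\theta_k),$$
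so $\theta_k>\theta_i$. Lemma 9(3) therefore applies to every pair of points of $A$. By Lemma 7, all segments between them lie on or above the graph of $\Lambda_U$.

Now add the origin to $A$. By Lemma 3(1), the new segments have the same property. The lower boundary of $\operatorname{conv}A$ consists of such segments, and $\Lambda_U$ is $W$-Lipschitz. Hence $F=F_A$ satisfies $F\ge\Lambda_U$ and $F(0)=0$, so it is an envelope.

If $\theta_i<\infty$, some point of $A$ lies on or below the line $\kappa_i$, so $I_F(\lambda_i)\ge h_i$. If $\theta_i=\infty$, then $F(T)\le-T\lambda_i\le-T(\lambda_i-\varepsilon)-h_i$. ∎

The two directions together give the main result.

**Theorem 11.** *For every finite MDP and every set $\Gamma$ of graded guarantees, the following are equivalent.*

- *(a) $\Gamma$ is achievable.*
- *(b) Some envelope of some sub-MDP certifies $\Gamma$.*
- *(c) There is a sub-MDP $U$ such that every relaxation of $\Gamma$ is met, from every vertex of $U$, by a pure finite-memory strategy that stays in $U$. This holds even with $O_n(\lambda)$ replaced by the larger event $\{S_n<\lambda n\}$.*

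*Proof.* Clearly (c) implies (a).

Assume (b), and take a relaxation. By (∗), whose proof also applies to the larger event, we may replace its infinite exponents by $H$. Each of its members $(\lambda',h')$ then has a $\theta$ with $-\theta\lambda'-F(\theta)>h'$. Choose an integer $T$ above these finitely many $\theta$, and $\delta>0$ such that all these inequalities hold with margin $2\delta$. By Lemma 3(3), for large $b$ Lemma 6 applies to $F+\delta$ and $(T+1)/b\le\delta$. This gives (c).

Assume (a). The pairs $(U,F)$, with $F$ an envelope of $U$, form a compact space under locally uniform convergence. We check that the pairs certifying a given $(\lambda,h)$ form a closed set. Fix $\lambda'<\lambda$ and $0<h'<h$. By Lemma 5, each such $F$ has $F(t)\le-t\lambda'-h'$ for some $t\le2h'/(\lambda-\lambda')$, and this property passes to limits.

Let $G$ be the set of all $(\lambda',h')$ with $\lambda'<\lambda$ and $0<h'<h$ for some $(\lambda,h)\in\Gamma$. A finite subset of $G$ is still a relaxation after its thresholds are raised by a small $\varepsilon$. So by Lemma 10 some pair certifies it. By compactness, one pair certifies all of $G$, and hence $\Gamma$. ∎

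### 4.3 The price of a sure guarantee

**Corollary 12.** *Let $-W\le\alpha<\lambda$ and $0<h<\infty$. The set $\{(\alpha,\infty),(\lambda,h)\}$ is achievable if and only if, for some sub-MDP $U$ and all $\lambda'\in(\alpha,\lambda)$,*
$$h\le\sup_{\theta\ge0}\ \inf_{t\ge\theta}\ \big(-\theta\lambda'-\alpha(t-\theta)-\Lambda_U(t)\big).$$

*Proof.* An envelope $F$ certifies $(\alpha,\infty)$ exactly when all its slopes are at most $-\alpha$. In that case $\Lambda_U(t)\le F(\theta)-\alpha(t-\theta)$ for $t\ge\theta$. With Theorem 11, this proves necessity.

Conversely, fix $\lambda'\in(\alpha,\lambda)$ and $0<h'<h$. Choose $\theta$ such that
$$y:=\sup_{t\ge\theta}\big(\Lambda_U(t)+\alpha(t-\theta)\big)\le-\theta\lambda'-h'.$$
Since $y\ge\Lambda_U(\theta)$, we have $\theta>0$ and $-W\le y/\theta<-\alpha$. Let $F$ go linearly from the origin to $(\theta,y)$ and continue with slope $-\alpha$. By Lemma 3(1) and the definition of $y$, it is an envelope. It certifies $\{(\alpha,\infty),(\lambda',h')\}$. Every relaxation of the original set is a relaxation of such a set. ∎

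For $\alpha=-W$ the sure guarantee is vacuous, and the formula becomes the Legendre transform of $\Lambda_U$.

In Example 4, $\Lambda_V\le\Lambda_U$ for every $U$. Take $\alpha=-a$ with $a\in[0,1]$, and $\lambda>0$. Since $\Lambda_V$ is convex on $[0,1]$ and zero afterwards, the best exponent at $\lambda$ is
$$\max_{0\le\theta\le1}\Big(\min\{-\Lambda_V(\theta),\ a(1-\theta)\}-\theta\lambda\Big)\ \le\ a .$$
For $a>0$ it is positive whenever $\lambda<3/5$. For $a=0$ it is zero at every positive threshold. Thus the sure guarantee that costs nothing in expected classical mean payoff costs all exponential reliability above it.

## 5 Expected bounded window mean-payoff value with graded guarantees

Put $\Gamma_0=\emptyset$ and $\Gamma_1=\Gamma$.

> **Algorithm 1.** Synthesis with graded guarantees.
>
> 1. Compute $R=\{v:\mathrm{val}(v)\ge\alpha\}$. If $v_{\mathrm{init}}\notin R$, return No. Otherwise restrict the MDP to $R$.
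> 2. For each MEC $M$ and $j\in\{0,1\}$, let $\mu_{M,j}$ be the supremum of the $\mu$ such that $\Gamma_j\cup\{(\mu,\infty)\}$ is achievable in $M$.
> 3. Return Yes if and only if there are $x_{M,j}\ge0$, with $x_{M,j}=0$ whenever $\mu_{M,j}<\alpha$, such that
> $$(x_{M,0}+x_{M,1})_M\in\mathcal D,\qquad\sum_Mx_{M,1}\ge p,\qquad\sum_{M,j:\ \mu_{M,j}\ge\alpha}x_{M,j}\,\mu_{M,j}\ge\beta .$$

**Description of Algorithm 1.** The variable $x_{M,j}$ is the probability of settling in $M$ while honouring $\Gamma_j$. Every process meets $(-W,\infty)$, so $\mu_{M,j}=-\infty$ exactly when $\Gamma_j$ is not achievable in $M$. Otherwise $\mu_{M,j}\in[-W,W]$, and the supremum is attained because relaxations lower the thresholds strictly. Theorem 11 describes these numbers exactly, and we approximate them below.

**Lemma 13.** *The instance $(\alpha,\Gamma,p,\beta)$ is positive if and only if Algorithm 1 returns Yes.*

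*Proof.* Suppose that $x$ is a solution. Fix a relaxation $\Gamma'_1$ of $\Gamma$ and $\varepsilon>0$, and let $\Gamma_0'=\emptyset$. Whenever $x_{M,j}>0$, Theorem 11 gives a pure finite-memory strategy $\sigma_{M,j}$ that stays in $M$ and meets $\Gamma_j'\cup\{(\mu_{M,j}-\varepsilon/2,\infty)\}$ from some vertex $v_{M,j}$.

For $N$ steps, follow a strategy that ends in each $M$ with probability $d_M=x_{M,0}+x_{M,1}$. If the token is then in a MEC $M$ with $d_M>0$, draw $j$ with probability $x_{M,j}/d_M$, move inside $M$ to $v_{M,j}$, and switch to $\sigma_{M,j}$. If the token is elsewhere, or if this switch has not happened by step $2N$, switch to the sure strategy of Lemma 2.

The draw must be readable from the prefix, so that the residual after the switch is the process of $\sigma_{M,j}$. If some player vertex of $M$ has two out-edges inside $M$, the player first goes there and uses her move as the draw. Otherwise exactly one process from each vertex stays in $M$, and these processes are residuals of one another. They then meet the requirements of each $j$ with $x_{M,j}>0$, so the draw is immaterial.

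The token stays in $R$, so every outcome has $\varphi\ge\alpha-\varepsilon$. As $N\to\infty$, the probability of switching to $\sigma_{M,j}$ tends to $x_{M,j}$. Hence the other two conditions hold for large $N$.

For the converse, suppose that the instance is positive. By Lemma 2, $v_{\mathrm{init}}\in R$. Fix $\varepsilon>0$ so small that none of the numbers $\mathrm{val}(v)$ and $\mu_{M,j}$ lies in $[\alpha-2\varepsilon,\alpha)$. By the definition of $\mu_{M,j}$, there is a relaxation $\Gamma_{M,j}$ of $\Gamma_j$ such that
$$\text{no process that stays in $M$ meets }\Gamma_{M,j}\cup\{(\nu,\infty)\}\text{ for any }\nu>\mu_{M,j}+\varepsilon.\tag{4}$$
Let $\pi$ satisfy the three conditions of the problem for $\Gamma'=\bigcup_M\Gamma_{M,1}$ and $\varepsilon$. By Lemma 2 and prefix-independence, $\pi$ stays in $R$. A run has *type* $(M,1)$ if it ends in $M$ and $\Gamma'$ is established on it. It has type $(M,0)$ if it ends in $M$ and $\Gamma'$ is not established.

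We claim that almost every run of type $(M,j)$ has $\varphi\le\mu_{M,j}+\varepsilon$. Suppose not. For rational $\nu$ and $\ell\ge1$, let $B_{\nu,\ell}$ be the set of runs that stay in $M$ and have no suffix in $O_\ell(\nu)$. By countable additivity, there are $\nu>\mu_{M,j}+\varepsilon$, a length $\ell$ and a prefix $u$ such that $\pi_u$ meets $\Gamma_{M,j}$ and $\pi_u(B_{\nu,\ell})>0$.

The set $B_{\nu,\ell}$ is closed under suffixes. So by Lévy's zero-one law, $\pi_u$ has residuals that give it probability arbitrarily close to 1. The set is also topologically closed, so some limit $\psi$ of these residuals has $\psi(B_{\nu,\ell})=1$. Then $\psi$ stays in $M$ and meets $(\nu,\infty)$. It also meets $\Gamma_{M,j}$, with the constants of $\pi_u$. This contradicts (4) and proves the claim.

Let $x_{M,j}$ be the probability of type $(M,j)$. If $x_{M,j}>0$, the claim gives $\mu_{M,j}\ge\alpha-2\varepsilon$, and hence $\mu_{M,j}\ge\alpha$. So $x$ satisfies the constraints of step 3 with $p-\varepsilon$ and $\beta-2\varepsilon$ in place of $p$ and $\beta$. As $\varepsilon\to0$, compactness gives an exact solution. ∎

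**Running time analysis.** From now on the input is rational, $\Gamma=\{(\lambda_i,h_i)\}_{i\le m}$ is finite, $|\lambda_i|\le W$, and $0<\varepsilon<1$. Exponents may still be infinite. Let $\Gamma-\varepsilon$ consist of the pairs $(\lambda_i-\varepsilon,h_i-\varepsilon)$ with $h_i>\varepsilon$. The *gap problem* is to accept if $(\alpha,\Gamma,p,\beta)$ is positive, and to reject if $(\alpha-\varepsilon,\Gamma-\varepsilon,p,\beta-\varepsilon)$ is not. Both $W$ and $1/\varepsilon$ count as unary.

**Lemma 14.** *There is a test that accepts whenever $\Gamma$ is achievable. If it accepts, then $\Gamma-\varepsilon$ is met from some vertex by a pure strategy with memory polynomial in $|\mathcal M|$, $W$ and $1/\varepsilon$. The test runs in nondeterministic polynomial time, and in polynomial time for fixed $m$.*

*Proof.* Put $\bar h_i=\min(h_i,H)$ and $T=\lceil2H/\varepsilon\rceil$. Let $G$ be a uniform grid on $[0,T]$ of polynomial size and mesh at most $\varepsilon/(24W)$. Choose a polynomially bounded $b$ such that $(T+1)/b\le\varepsilon/4$ and the error in Lemma 3(3) for $n=b$ is at most $\varepsilon/8$ on $[0,T]$.

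Guess or enumerate $(t_1,\dots,t_m)\in G^m$. Let $A$ consist of the origin and the points
$$\big(t_i,\ -t_i(\lambda_i-\varepsilon)-\bar h_i+\varepsilon/4\big).$$
Starting from $U=V$, repeat the following two steps until $U$ is stable.

- Delete vertices that violate the definition of a sub-MDP, until there are none.
- For $\theta\in G$ and $v\in U$, compute $\frac1b\log Z_b^U(\theta,v)$ to within $\varepsilon/8$. Delete each $v$ for which some result exceeds $F_A(\theta)+\varepsilon/4$.

Accept if the final $U$ is nonempty for some tuple. The backward induction uses only sums, products and minima of positive numbers, so polynomial precision suffices.

Suppose that $\Gamma$ is achievable, and let the envelope $F$ of $U_0$ certify it. Apply Lemma 5 with threshold $\lambda_i-\varepsilon/2$, exponent $\max(\bar h_i-\varepsilon/8,0)$ and slack $\varepsilon/2$. This gives a $t\le T$ with $F(t)\le-t(\lambda_i-\varepsilon)-\bar h_i+\varepsilon/8$. Rounding $t$ to a grid point $t_i$ costs at most $\varepsilon/8$. For this tuple $F$ passes on or below $A$, so $F_A\ge F\ge\Lambda_{U_0}$. As long as $U\supseteq U_0$, we have $Z_b^U(\theta,v)\le Z_b^{U_0}(\theta,v)$ for $v\in U_0$. Hence no vertex of $U_0$ is ever deleted, and the test accepts.

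Suppose that the test accepts. Then $\frac1b\log Z_b^U\le F_A+3\varepsilon/8$ on $G$. Both sides are $W$-Lipschitz, so $\frac1b\log Z_b^U\le F_A+\varepsilon/2$ on $[0,T]$. Apply Lemma 6 to $F_A+\varepsilon/2$. Taking $\theta=t_i$ shows that its strategy has exponent at least $\bar h_i-\varepsilon$ at the threshold $\lambda_i-\varepsilon$. If $\bar h_i=H$, it meets $(\lambda_i-\varepsilon,\infty)$ by (∗). ∎

To implement step 2 of Algorithm 1, run this test in $M$ on $\Gamma_j\cup\{(\mu,\infty)\}$ for $\mu=-W,-W+\varepsilon,\dots$ up to $W$. Let $\tilde\mu_{M,j}$ be the largest accepted value, or $-\infty$ if there is none. The nondeterministic algorithm instead guesses an accepted value or $-\infty$. Use $\tilde\mu_{M,j}+\varepsilon$ in place of $\mu_{M,j}$ in step 3.

The largest accepted values satisfy $\tilde\mu_{M,j}+\varepsilon\ge\mu_{M,j}$, so positive instances are accepted. If the algorithm accepts, use the strategies of Lemma 14 in the first half of the proof of Lemma 13. This shows that $(\alpha-2\varepsilon,\Gamma-\varepsilon,p,\beta-2\varepsilon)$ is positive. Running the algorithm with $\varepsilon/2$ therefore solves the gap problem.

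**Lower bound.** Unlike in [13], combining the requirements raises the complexity, unless $\mathsf{PTIME}=\mathsf{NP}$.

**Lemma 15.** *The gap problem is NP-hard, even for $p=1$ and $\alpha=\beta=-W$.*

*Proof.* Take a CNF formula with $m$ variables. Number the two literals of variable $i$ as $2i-1$ and $2i$. Put $J=2m+1$ and $W=J^2+J+3$.

The initial vertex is probabilistic and picks a clause uniformly. At a clause, the player picks one of its literals. Literal $j$ is a probabilistic vertex. With probability $2^{-(J-j)^2}$ it takes a self-loop of payoff $j$, and otherwise it returns to the initial vertex. All edges other than the self-loops have payoff $W$. The guarantees and the precision are
$$\lambda_i=2i-\tfrac12,\qquad h_i=(J-\lambda_i)^2+\tfrac12,\qquad\varepsilon=\tfrac1{20J}.$$
Write $q_x(\theta)=-\theta x-(J-x)^2$. The self-loop at $j$ contributes $2^{q_j(\theta)}$ to the expectation of $2^{-\theta S_1}$ from $j$.

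Suppose that the formula has a satisfying assignment, and let the player always pick a true literal. Fix $i$, let $f$ be the false literal of variable $i$, and put $\theta=2(J-f)\ge2$. Then $q_x(\theta)=q_f(\theta)-(x-f)^2$ for all $x$. So $\kappa=-\theta\lambda_i-h_i$ equals $q_f(\theta)-\frac34$, and every true literal $j$ has $q_j(\theta)\le\kappa-\frac14$. Also $-\theta W\le\kappa-3$. From every reachable vertex we therefore have
$$\mathbb E\,2^{-\theta S_1}\le2^\kappa\big(2^{-1/4}+\tfrac18\big)\le2^\kappa .$$
Hence $\mathbb E\,2^{-\theta S_n}\le2^{\kappa n}$ after every prefix. By Markov's inequality the strategy meets $(\lambda_i,h_i)$. This holds for every $i$, so the instance is positive.

Suppose that the formula is unsatisfiable. Every sub-MDP $U$ contains the initial vertex, all clauses, and a literal of each clause. So it contains both literals of some variable $i$. Their self-loops give $\Lambda_U\ge\max(q_{2i-1},q_{2i})$. Every envelope $F$ of $U$ thus satisfies
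$$F\ge(\tfrac12+2\varepsilon)\,q_{2i-1}+(\tfrac12-2\varepsilon)\,q_{2i}.$$
The right side is affine with slope $-(\lambda_i-2\varepsilon)$. Consequently
$$I_F(\lambda_i-2\varepsilon)\le(J-\lambda_i)^2+\tfrac14+4J\varepsilon=h_i-\tfrac1{20}<h_i-\varepsilon .$$
By Theorem 11, $\Gamma-\varepsilon$ is not achievable. Some relaxation of it can therefore never be established, and the instance must be rejected. ∎

**Memory requirements.** The strategy in Lemma 13 randomises only during a bounded initial phase. It then switches once to a pure finite-memory strategy. For precision $\varepsilon$, Lemma 14 bounds the memory of the latter independently of the number of guarantees.

The following theorem collects the results of this section.

**Theorem 16.** *An instance of synthesis with graded guarantees is positive if and only if Algorithm 1 returns Yes. For every relaxation and every slack, a finite-memory strategy that is pure after a bounded number of steps then suffices. With $W$ and $1/\varepsilon$ in unary, the gap problem is NP-complete, and it is in PTIME for every fixed number of guarantees.*

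## 6 Conclusion

Between sure and merely average performance there is a continuous scale of window guarantees. Up to arbitrarily small slack, the combinations that one strategy can offer are described by the convex majorants of risk-sensitive values. Neither randomisation nor infinite memory enlarges the achievable sets. Optimising the expected bounded window mean payoff under such guarantees reduces to this description and a linear program.

Three questions remain open. Our algorithm is approximate, and we do not know whether achievability is decidable without a gap. From a prescribed initial vertex we require the guarantees from some point on, and we have not characterised when they can hold from the first step. Finally, the proof of Lemma 10 uses the nesting (2) of the window events, so it does not cover several payoff functions.
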